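# Quadratic termination of the proximal gradient method, with superlinear convergence at nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic termination of the gradient method relies on the fact that the matrices $I-\alpha H$ commute. With a curved constraint or regularizer, the linearized step is $(I+\alpha S)^{-1}(I-\alpha H)$, and steps of different lengths need not commute. We show that termination survives. For any $H\succ0$ and $S\succeq0$ of order $n$, a palindromic schedule of $2^n-1$ stepsizes solves the corresponding quadratic problem from every starting point. On an open set of problems, any schedule with this property needs at least $n(n+1)/2$ steps. For almost every problem, $n^2$ steps times an explicit conditioning factor suffice.

We then derive a stepsize rule for convex composite problems that uses only iterates, gradients and two curvature bounds. It converges globally and $R$-superlinearly if the gradient and the proximal map are differentiable at the solution and the Hessian is positive definite on the associated tangent space. In particular, take any closed convex set and any twice differentiable, strongly convex objective with Lipschitz gradient. After almost every linear perturbation of the objective, gradient projection with this rule converges superlinearly. All results are in exact arithmetic.

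## 1. Introduction

The proximal gradient method minimizes $F=f+h$ on $\mathbb R^n$ by the iteration

$$x_{k+1}=\operatorname{prox}_{\alpha_kh}(x_k-\alpha_kg_k),\qquad g_k=\nabla f(x_k),\tag{1.1}$$

where $f$ is smooth and convex, $h$ is proper, closed and convex, and $\alpha_k>0$. It is the gradient method when $h=0$, and the gradient projection method when $h$ is the indicator of a convex set. If $h=0$ and $f$ is a strictly convex quadratic, one sweep through the reciprocal eigenvalues of the Hessian reaches the minimizer [16].

This termination property has guided the design of stepsizes. Yuan [22] obtained it for steepest descent in dimension two. Huang, Dai and Liu obtained it for the Barzilai–Borwein (BB) method [2] in dimension two [14] and then in dimension three [15]. Xie, Liu, Sun and Yuan [21] gave a five-step scheme in dimension three, and Fletcher [9] used Ritz values of arbitrary order. The related question of superlinear convergence has also advanced. The BB method fails to converge superlinearly on an open set of quadratics in each dimension $n\ge4$ [18], whereas cyclic methods with long enough cycles do so from almost every starting point [11, 12].

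Huang, Dai and Liu end [15] by asking whether higher-dimensional quadratic models can also help gradient methods for constrained problems. While the iterates stay in the relative interior of one face of a polyhedron, (1.1) is a gradient method with a restricted Hessian, and spectral stepsizes can be adapted to it [7]. Curved sets behave differently. On the tangent space at a nondegenerate solution, the step linearizes to

$$M(\alpha)=(I+\alpha S)^{-1}(I-\alpha H),\tag{1.2}$$

where $H$ is the restricted Hessian of $f$ and $S\succeq0$ is the curvature contributed by $h$; see Liang, Fadili and Peyré [19]. For one smooth constraint, $S$ is the restricted Hessian of the constraint times its multiplier.

Unless $HS=SH$, the matrices (1.2) have no common eigenbasis, and a component removed by one step can be restored by the next. The same obstacle is familiar from alternating direction methods [4]. The closest known results for (1.1) are the local linear rates of [19] and the improved worst-case rates of Bok and Altschuler [6], which are also linear under strong convexity.

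In this paper, we prove that termination and superlinear convergence do not require commutativity.

1. For every $H\succ0$ and $S\succeq0$, some product of $2^n-1$ matrices (1.2) vanishes. It uses at most $n$ distinct stepsizes (Theorem 2.2).
2. On an open set of pairs $(H,S)$, a vanishing product needs at least $n(n+1)/2$ factors (Theorem 2.3). For almost every pair, $O(n^2\gamma^{-1}\log(2\kappa/\eta)+n^2)$ factors suffice. Here $\kappa$ bounds the condition number of $H$, $\gamma$ is a spectral gap, and $\eta$ is a nondegeneracy constant (Theorem 2.5).
3. Under Assumption 3.1, an adaptive choice of $\alpha_k$ makes (1.1) converge globally and $R$-superlinearly (Theorem 3.5). The assumption holds at nondegenerate, partly smooth solutions with restricted injectivity, the standard setting for local linear rates. For twice differentiable, strongly convex $f$ with Lipschitz gradient, it holds for every $h$ after almost every linear perturbation (Corollary 3.6).

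To our knowledge, these are the first termination and superlinear convergence results for (1.1) with general curvature in which only the stepsize is chosen. They concern what stepsizes can achieve, and we do not claim that the rule is efficient for large problems.

Several ingredients have precedents. The pattern "schedule, one step, same schedule" is that of the silver stepsizes [1, 6], although our stepsizes and argument are different. Invariant cones and shadowing, used in Sections 2.2 and 2.3, are standard tools of hyperbolic dynamics; see [5] for cones and matrix products. The idea that an unsuccessful step must reveal a new secant direction underlies Gay's analysis of Broyden's method [10].

Section 2 presents the mechanism and the bounds on its length. Section 3 applies it to constrained and composite optimization. Section 4 discusses what remains open.

## 2. A mechanism and a mirrored schedule for the proximal gradient method

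Consider

$$\min_{x\in\mathbb R^n}\ f(x)+h(x),\qquad f(x)=\tfrac12x^{\sf T}Hx-b^{\sf T}x,\quad h(x)=\tfrac12x^{\sf T}Sx,\tag{2.1}$$

with symmetric $H$ and $S$. After scaling the objective, we may assume

$$\kappa^{-1}I\preceq H\preceq I,\qquad S\succeq0.\tag{2.2}$$

The method (1.1) satisfies $x_{k+1}-x^*=M(\alpha_k)(x_k-x^*)$. We call a schedule $(\alpha_1,\dots,\alpha_N)$ of positive stepsizes *terminating* if $M(\alpha_N)\cdots M(\alpha_1)=0$. Such a schedule solves (2.1) for every $b$ and every starting point.

### 2.1. A mechanism for termination without commutativity

Put $A=H+S$ and $\langle u,v\rangle_A=u^{\sf T}Av$. This inner product takes the place of a common eigenbasis.

**Lemma 2.1.** *Under (2.2), every $M(\alpha)$ is self-adjoint for $\langle\cdot,\cdot\rangle_A$. In this inner product, $M(1)$ is positive semidefinite and $M(\kappa)$ is negative semidefinite. For $\alpha\in[1,\kappa]$, the eigenvalues of $M(\alpha)$ lie in $[1-\kappa,1]$.*

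*Proof.* We have

$$M(\alpha)=I-\alpha(I+\alpha S)^{-1}A,\tag{2.3}$$

so $AM(\alpha)$ is symmetric. If $M(\alpha)y=\lambda y$ with $y\ne0$, then

$$\lambda=\frac{y^{\sf T}(I-\alpha H)y}{y^{\sf T}(I+\alpha S)y}.$$

The denominator is at least $\|y\|^2$, and the remaining claims follow from (2.2). ∎

We now define stepsizes $\beta_j$, schedules $\Sigma_j$ and their products $Q_j$. Let $\Sigma_0$ be empty and $Q_0=I$. If $Q_{j-1}=0$, put $\beta_j=1$. Otherwise, let

$$\varphi_j(\alpha)=\min\{\langle v,M(\alpha)v\rangle_A:\ v\in\operatorname{range}Q_{j-1},\ \|v\|_A=1\}.$$

This function is continuous, and $\varphi_j(1)\ge0\ge\varphi_j(\kappa)$ by Lemma 2.1. Let $\beta_j$ be its smallest zero in $[1,\kappa]$. In both cases, set

$$\Sigma_j=(\Sigma_{j-1},\beta_j,\Sigma_{j-1}),\qquad Q_j=Q_{j-1}M(\beta_j)Q_{j-1}.\tag{2.4}$$

Thus $\Sigma_j$ is a palindrome of length $2^j-1$. For instance, $\Sigma_3=(\beta_1,\beta_2,\beta_1,\beta_3,\beta_1,\beta_2,\beta_1)$.

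**Theorem 2.2.** *Under (2.2), $\operatorname{rank}Q_j\le n-j$ for $0\le j\le n$. Hence $\Sigma_n$ is terminating. Along this schedule, $\|x_k-x^*\|_A$ never exceeds $\kappa^n$ times its initial value.*

*Proof.* Adjoints, projectors and operator inequalities refer to $\langle\cdot,\cdot\rangle_A$. By (2.4), each $Q_j$ is self-adjoint. Suppose $Q_{j-1}\ne0$, and let $\Pi$ be the orthogonal projector onto its range $V$. Then $Q_{j-1}=\Pi Q_{j-1}=Q_{j-1}\Pi$, so

$$Q_j=Q_{j-1}\,\big(\Pi M(\beta_j)\Pi\big)\,Q_{j-1}.$$

The smallest eigenvalue of $\Pi M(\beta_j)\Pi$ on $V$ is $\varphi_j(\beta_j)=0$. Therefore $\operatorname{rank}Q_j\le\dim V-1$, which proves the rank bound.

The same identity and $M(\beta_j)\preceq I$ give $0\preceq Q_j\preceq Q_{j-1}^2$. Hence $\|Q_j\|_A\le1$. An initial segment of $\Sigma_j$ is either an initial segment of $\Sigma_{j-1}$, or consists of $\Sigma_{j-1}$, $\beta_j$ and such a segment. Since $\|M(\beta_j)\|_A\le\kappa$, its product has norm at most $\kappa^j$ by induction. ∎

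When $S=0$, the number $1/\beta_j$ is the largest eigenvalue of $H$ not yet removed, as in the mechanism of [15]. The repeated steps are then redundant. In general, $\beta_j$ sends one surviving direction into $\ker Q_{j-1}$, and the second copy of $\Sigma_{j-1}$ removes it.

As an unscaled example, take $H=\operatorname{diag}(1,11)$ and $S=\begin{pmatrix}4&2\\2&1\end{pmatrix}$. Then

$$M(\tfrac1{11})=\frac5{44}\begin{pmatrix}6&0\\-1&0\end{pmatrix},\qquad M(\tfrac12)\begin{pmatrix}6\\-1\end{pmatrix}=\begin{pmatrix}0\\3\end{pmatrix}.$$

So $(\frac1{11},\frac12,\frac1{11})$ is terminating, although $2$ is not an eigenvalue of $H$ or of $H+S$. The eigenvalue sweep $(\frac1{11},1)$ is not terminating.

### 2.2. A lower bound

The next theorem shows that curvature can force both longer schedules and new stepsizes.

**Theorem 2.3.** *Let $n\ge2$ and $\kappa>1$. There is a nonempty open set of pairs $(H,S)$ satisfying (2.2) with the following properties.*

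*(i) Every terminating schedule has at least $n(n+1)/2$ steps.*

*(ii) For initial errors in a nonempty open cone, $\liminf_k\|x_k-x^*\|^{1/k}>0$ whenever every $1/\alpha_k$ is an eigenvalue of $H$ or of $H+S$.*

*Proof.* Let $H_k$ be the leading $k\times k$ block of $H$. By the converse of Cauchy's interlacing theorem [13, Section 4.3], we can choose $H$ with spectrum in $(\kappa^{-1},1)$ such that the $n(n+1)/2$ eigenvalues of $H_1,\dots,H_n$ are all distinct. Let $\theta\in(0,1]$ be smaller than all their mutual distances, and put $\delta=\theta/4$. Take

$$S=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_1>2,\qquad \sigma_{k+1}>16\delta^{-2}\sigma_k.$$

Read in an orthonormal eigenbasis of $S$, these conditions persist under small perturbations of $(H,S)$.

Write $z=1/\alpha$, so that $M(\alpha)=(zI+S)^{-1}(zI-H)$. Say that a step has *type $k$* if $z$ is at distance less than $\theta/2$ from an eigenvalue of $H_k$. A step has at most one type, and the nearby eigenvalue is unique.

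Fix $k$, split $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, and define

$$\mathcal C_k=\{x:\ \|x''\|\le\delta\|x'\|\}.$$

Let $0\ne x\in\mathcal C_k$. If the step has type $k$, assume also that $x'$ is orthogonal to the eigenvector of $H_k$ for the nearby eigenvalue. We claim that $0\ne M(\alpha)x\in\mathcal C_k$.

We have $\|(zI-H_k)x'\|\ge\max\{2\delta,z-1\}\|x'\|$. Since $\|H\|\le1$, the vector $y=(zI-H)x$ satisfies

$$\|y'\|\ge\max\{\delta,z-2\}\|x'\|,\qquad \|y''\|\le(\delta z+2)\|x'\|.\tag{2.5}$$

Thus $M(\alpha)x\ne0$, which settles the case $k=n$. For $k<n$, put $c=2/\delta\ge8$. By (2.5), it suffices to check that

$$(z+\sigma_k)(z+c)\le(z+\sigma_{k+1})\max\{\delta,z-2\}.$$

If $z\le4$, the left side is at most $9\sigma_k/\delta\le\delta\sigma_{k+1}$. If $z\ge4$, the left side is at most $z^2+c\sigma_kz$, and the right side is at least $z^2+(\sigma_{k+1}/2-2)z$. Since $\sigma_{k+1}>4c^2\sigma_k$, the claim follows.

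Now start with the subspace $\mathbb R^k\times\{0\}\subset\mathcal C_k$. A step that is not of type $k$ maps any subspace contained in $\mathcal C_k$ injectively into $\mathcal C_k$. A step of type $k$ does so on a subspace of codimension at most one. A terminating schedule must therefore contain at least $k$ steps of type $k$. Summing over $k$ proves (i).

For (ii), eigenvalues of $H$ give steps of type $n$, and eigenvalues of $H+S$ exceed $2$. Neither gives a step of type $1$. An error in $\mathcal C_1$ thus stays in $\mathcal C_1$. By (2.5), each step multiplies the modulus of its first coordinate by at least

$$\frac{\max\{\delta,z-2\}}{z+\sigma_1}\ge\frac{\delta}{3+\sigma_1}.\qquad∎$$

### 2.3. Shorter schedules for regular problems

The doubling in (2.4) can be avoided by inserting short steps that separate the directions.

In this subsection $\kappa>1$. Coordinates and norms refer to an $A$-orthonormal eigenbasis $e_1,\dots,e_n$ of $M(1/2)$, with eigenvalues $\pi_1\ge\dots\ge\pi_n>0$. In these coordinates $M(\alpha)$ is a symmetric matrix. Up to a fixed orthogonal similarity, (2.3) gives

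$$M'(\alpha)=-A^{1/2}(I+\alpha S)^{-2}A^{1/2},\qquad M''(\alpha)=2A^{1/2}S(I+\alpha S)^{-3}A^{1/2}.$$

For $\alpha\ge1/2$ we have $A\preceq2(I+\alpha S)$, and hence

$$M'(\alpha)\prec0,\qquad\|M'(\alpha)\|\le2,\qquad\|M''(\alpha)\|\le8.\tag{2.6}$$

We write $x^{(i)}$ for a coordinate of $x$, and $x^{\le k}$, $x^{>k}$ for its two blocks. By Lemma 2.1, the leading $k\times k$ block of $M(\alpha)$ is singular at some $a_k\in[1,\kappa]$. So there is a unit vector $u_k$ with $u_k^{>k}=0$ and $(M(a_k)u_k)^{\le k}=0$. For $t\in\mathbb R$ near zero and $\xi\in\mathbb R^n$ with $\xi^{(k)}=0$, put

$$\Psi_k(t,\xi)=\Big(\big(M(a_k+t)(u_k+\xi)\big)^{\le k},\ \xi^{>k}\Big).$$

This is a map between $n$-dimensional spaces, and $\Psi_k(0)=0$.

**Definition 2.4.** Let $\gamma>0$ and $0<\eta\le1$. The pair $(H,S)$ is *$(\gamma,\eta)$-regular* if the following hold for some choice of the $a_k$ and $u_k$.

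- (a) $\pi_{k+1}\le e^{-\gamma}\pi_k$ for $k<n$.
- (b) For each unit vector $x$, some $\alpha\in[1,\kappa]$ gives $|(M(\alpha)x)^{(1)}|\ge\eta$.
- (c) $|u_k^{(k)}|\ge\eta$ and $\|\Psi_k'(0)^{-1}\|\le1/\eta$ for all $k$, and $|(M(a_k)u_k)^{(k+1)}|\ge\eta$ for $k<n$.

**Theorem 2.5.** *A $(\gamma,\eta)$-regular pair has a terminating schedule of length at most $n^2(q+2)$, where $q=\lceil\gamma^{-1}\ln(192\kappa^2/\eta^3)\rceil$. Almost every pair satisfying (2.2) is $(\gamma,\eta)$-regular for some $\gamma,\eta>0$.*

*Proof.* We annihilate an arbitrary unit vector $x$ in $1+n(q+1)$ steps. Applying this at most $n$ times, each time to a vector in the range of the product formed so far, gives the length bound.

By (b), one step takes $x$ to a vector $y_0$ with $|y_0^{(1)}|\ge\eta$ and $\|y_0\|\le\kappa$. Let $D=M(1/2)^q=\operatorname{diag}(d_1,\dots,d_n)$. Then

$$d_{k+1}/d_k\le\varepsilon:=\eta^3/(192\kappa^2).$$

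For unknowns $\zeta_k=(t_k,\xi_k)$ with $\|\zeta_k\|\le\rho:=\eta/(12\kappa)$, put

$$v_k=u_k+\xi_k,\qquad y_k=M(a_k+t_k)v_k,\qquad k=1,\dots,n.$$

By (2.6), $\|y_k-M(a_k)u_k\|\le5\kappa\rho\le\eta/2$. Consequently,

$$\|y_k\|\le2\kappa,\qquad|y_{k-1}^{(k)}|\ge\eta/2,\qquad\|v_k\|\le2,\qquad\eta\le|v_k^{(k)}|\le1.\tag{2.7}$$

We want $Dy_{k-1}$ to be a multiple of $v_k$ for every $k$, and $y_n=0$. These conditions read

$$y_k^{(i)}=\frac{d_{k+1}}{d_i}\,\frac{y_k^{(k+1)}}{v_{k+1}^{(k+1)}}\,v_{k+1}^{(i)}\quad(i\le k),\qquad v_k^{(i)}=\frac{d_i}{d_k}\,\frac{v_k^{(k)}}{y_{k-1}^{(k)}}\,y_{k-1}^{(i)}\quad(i>k),$$

where the first right-hand side is zero for $k=n$. They have the form $\Psi_k(\zeta_k)=\Theta_k(\zeta_1,\dots,\zeta_n)$. By (2.7), $\Theta_k$ is continuous and $\|\Theta_k\|\le8\kappa\varepsilon/\eta$. By (2.6), $\|\Psi_k(\zeta_k)-\Psi_k'(0)\zeta_k\|\le6\rho^2$. Therefore

$$\big\|\zeta_k-\Psi_k'(0)^{-1}\big(\Psi_k(\zeta_k)-\Theta_k\big)\big\|\le\frac{6\rho^2}{\eta}+\frac{8\kappa\varepsilon}{\eta^2}\le\rho.$$

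Brouwer's theorem on the product of the $n$ balls yields a solution. For this solution,

$$M(a_n+t_n)D\cdots M(a_1+t_1)D\,y_0=0,$$

which proves the length bound.

For the second assertion, we first show that (c) holds for some $\eta$ under the following condition:

(G) For all $k<n$ and $\alpha\in[1,\kappa]$, the leading $(k+1)\times k$ block of $M(\alpha)$ has rank $k$.

Indeed, (G) gives $u_k^{(k)}\ne0$, and $(M(a_k)u_k)^{(k+1)}\ne0$ for $k<n$. Suppose $\Psi_k'(0)(t,\xi)=0$. Then $\xi$ is supported on the first $k-1$ coordinates and $(tM'(a_k)u_k+M(a_k)\xi)^{\le k}=0$. Taking the inner product with $u_k$ and using $M'\prec0$ gives $t=0$. Then (G) gives $\xi=0$.

Let $U$ contain the chosen eigenbasis as columns, in the original coordinates. Then $U^{\sf T}AU=I$, and $\Lambda=U^{\sf T}(2I+S)U$ is diagonal. With $B=U^{\sf T}U$, the step in the new coordinates is

$$M(\alpha)=I-(\Lambda+\tau B)^{-1},\qquad\tau=1/\alpha-2.\tag{2.8}$$

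The pair $(H,S)$ is a smooth function of $(U,\Lambda)$, and both range over spaces of dimension $n(n+1)$. Also, $U\mapsto U^{\sf T}U$ is a submersion on invertible matrices. It thus suffices to show that (a), (G) and (b) fail only on null sets of $(\Lambda,B)$.

For (a), this is clear.

For (G), fix $u\ne0$ supported on the first $k$ coordinates. The equation $(Mu)^{\le k+1}=0$ imposes $k+1$ independent linear conditions on a symmetric matrix $M$, while the direction of $u$ has $k-1$ parameters. The offending matrices therefore form a semialgebraic set of codimension at least two. For fixed $\Lambda$ and $\tau\ne0$, (2.8) expresses $B$ rationally in $M$. Letting $\tau$ vary leaves codimension at least one.

If (b) fails for every $\eta$, compactness gives a unit vector $x$ with $(M(\alpha)x)^{(1)}=0$ on $[1,\kappa]$. By (2.8), this holds identically in $\tau$. Letting $\tau\to\infty$ gives $x^{(1)}=0$. Expansion at $\tau=0$ then shows that $\Lambda^{-1}x$ is orthogonal to every $(B\Lambda^{-1})^je_1$. So $e_1$ is not a cyclic vector of $B\Lambda^{-1}$. This is a proper algebraic condition, because $e_1$ is cyclic when $B$ is irreducible and tridiagonal. ∎

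The length is polynomial in $n$ on any family of problems for which $1/\gamma$ and $\log(\kappa/\eta)$ are polynomial in $n$. The mirrored schedule has the advantage of needing no regularity, and we use it below.

## 3. Application to constrained and composite optimization

Let $f$ be convex with $L$-Lipschitz gradient, and let $h$ be proper, closed and convex. Dividing $F$ by $L$, we assume $L=1$. Write $p=\operatorname{prox}_h$. The method receives a number $\kappa\ge1$ and an integer $m\le n$, for which we assume the following.

**Assumption 3.1.** The function $F$ has a minimizer $x^*$ such that:

- (a) $\nabla f$ is differentiable at $x^*$, with derivative $H_*$;
- (b) $p$ is differentiable at $w^*=x^*-\nabla f(x^*)$, with derivative $J_*$;
- (c) the tangent space $T_*=\operatorname{range}J_*$ has dimension at most $m$, and $d^{\sf T}H_*d\ge\|d\|^2/\kappa$ for $d\in T_*$.

The choice $m=n$ always meets the dimension condition. Differentiability is required only at the two points named.

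### 3.1. The stepsize rule

Each step of (1.1) produces a subgradient of $h$ at no extra cost. For $k\ge1$, define

$$v_k=\frac{x_{k-1}-x_k}{\alpha_{k-1}}-g_{k-1}\in\partial h(x_k),\qquad w_k=x_k+v_k,\qquad r_k=g_k+v_k.$$

Then $x_k=p(w_k)$ and $r_k\in\partial F(x_k)$. The residual $r_k$ plays the part of the gradient. Put

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad d_k=w_{k+1}-w_k.$$

The definition of $v_{k+1}$ gives

$$s_k+\alpha_k(d_k-s_k)=-\alpha_kr_k,\qquad r_{k+1}=r_k+y_k+d_k-s_k=y_k-s_k/\alpha_k.\tag{3.1}$$

**Lemma 3.2.** *If $\alpha_k\in[1,\kappa]$, then $\|s_k\|,\|d_k\|\le\alpha_k\|r_k\|$ and*

$$\|r_{k+1}\|\le\max\{1,\alpha_k-1\}\,\|s_k\|/\alpha_k\le\kappa\|r_k\|.$$

*Proof.* Monotonicity of $\partial h$ gives $s_k^{\sf T}(d_k-s_k)\ge0$. Since $\alpha_k\ge1$, the first identity in (3.1) yields the bounds on $s_k$ and $d_k$. Cocoercivity of $\nabla f$ gives $s_k^{\sf T}y_k\ge\|y_k\|^2$. Hence

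$$\|r_{k+1}\|^2\le\|s_k\|^2/\alpha_k^2+(1-2/\alpha_k)\|y_k\|^2.$$

The last claim follows from $\|y_k\|\le\|s_k\|$. ∎

A *model* is a pair $(H,J)$ of symmetric matrices with

$$0\preceq H\preceq I,\qquad0\preceq J\preceq I,\qquad\operatorname{rank}J\le m,\qquad J(\kappa H-I)J\succeq0.$$

The models form a compact set $\mathcal M$. Both $\nabla f$ and $p$ are $1$-Lipschitz gradients of convex functions, so Assumption 3.1 implies $(H_*,J_*)\in\mathcal M$.

For a model, define

$$D_\alpha=J+\alpha(I-J),\qquad M(\alpha)=JD_\alpha^{-1}(I-\alpha H).$$

The range of $M(\alpha)$ lies in $T=\operatorname{range}J$. On $T$, the matrix $M(\alpha)$ has the form (1.2), with $S=(J|_T)^{-1}-I$ and with $H$ replaced by its compression to $T$. This pair satisfies (2.2).

The *cycle* of the model is the schedule $\Sigma_m$ of this pair, followed by one step of length $1$. It has $N=2^m$ steps $\alpha_1,\dots,\alpha_N\in[1,\kappa]$. Since $M(\alpha_N)$ maps into $T$ and $\Sigma_m$ is a palindrome, Theorem 2.2 gives $M(\alpha_1)\cdots M(\alpha_N)=0$. Equivalently,

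$$M(\alpha_N)^{\sf T}\cdots M(\alpha_1)^{\sf T}=0.\tag{3.2}$$

When $r_k\ne0$, we measure how well a model explains step $k$ by its secant defect

$$\epsilon_k(H,J)=\frac{\|(y_k-Hs_k,\ s_k-Jd_k)\|}{\|r_k\|}.$$

**Lemma 3.3.** *If steps $k,\dots,k+N-1$ follow the cycle of a model $(H,J)$ and start from nonzero residuals, then*

$$\|r_{k+N}\|\le2N\kappa^N\,\|r_k\|\max_{k\le i<k+N}\epsilon_i(H,J).$$

*Proof.* Consider step $i$, with $\alpha=\alpha_i$. Put $e'=y_i-Hs_i$, $e''=s_i-Jd_i$ and $B=I-J+HJ$. Then (3.1) becomes

$$D_\alpha d_i=-\alpha r_i+(\alpha-1)e'',\qquad r_{i+1}=r_i+Bd_i+e'+(H-I)e''.$$

Since $D_\alpha-\alpha B=(I-\alpha H)J$, eliminating $d_i$ gives

$$r_{i+1}=M(\alpha)^{\sf T}r_i+e'+\big(H-I+(\alpha-1)BD_\alpha^{-1}\big)e''.$$

We have $\|B\|\le2$ and $\|D_\alpha^{-1}\|\le1$. Thus the terms involving $e'$ and $e''$ have total norm at most $2\kappa\,\epsilon_i(H,J)\|r_i\|$.

Now unroll the recurrence over the cycle. The homogeneous term vanishes by (3.2). The bounds $\|M(\alpha)\|\le\kappa$ and $\|r_i\|\le\kappa^{i-k}\|r_k\|$ give the result. ∎

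**Algorithm 1 (a proximal gradient method with mirrored stepsizes).** Given $x_0$, $\kappa$ and $m$, take one step with $\alpha_0=1$. Then repeat the following *round*, stopping as soon as some $r_k=0$. Here $k$ is the current index and $\ell$ is its value at the start of the round.

1. For $j=1,\dots,2n+1$:
   - Choose $(H_j,J_j)\in\mathcal M$ to minimize $\max_{\ell\le i<k}\epsilon_i(H,J)$. For $j=1$, choose any model.
   - Take the $N$ steps (1.1) prescribed by the cycle of $(H_j,J_j)$.
2. While $\|r_k\|>\frac12\|r_\ell\|$, take a step (1.1) with $\alpha_k=1$.

Each iteration uses one gradient and one proximal evaluation, and no step is rejected. The models serve only to select the scalars $\alpha_k\in[1,\kappa]$. Part 1 takes

$$K=(2n+1)2^m$$

steps.

### 3.2. Superlinear convergence

The fitted models need not approach $(H_*,J_*)$, since the steps need not explore all directions. The next lemma shows that this does no harm.

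**Lemma 3.4.** *Suppose that part 1 of a round is completed, and that some model $(H,J)$ satisfies $\epsilon_k(H,J)\le\delta\le1$ for $\ell\le k<\ell+K$. Then $\|r_{\ell+K}\|\le C_1\delta\|r_\ell\|$, where $C_1$ depends only on $n$, $m$ and $\kappa$.*

*Proof.* Put

$$z_k=(s_k,d_k)/\|r_k\|\in\mathbb R^{2n},\qquad\Delta_j=\operatorname{diag}(H-H_j,\ J-J_j).$$

Then $\|z_k\|\le2\kappa$ by Lemma 3.2, and $\|\Delta_j\|\le1$. The triangle inequality gives

$$\big|\,\epsilon_k(H_j,J_j)-\|\Delta_jz_k\|\,\big|\le\delta.\tag{3.3}$$

Let $b_j$ be the maximum of $\|\Delta_jz_k\|$ over the steps of cycle $j$, and let $\bar z_j$ be a vector $z_k$ attaining it. By Lemma 3.3 and (3.3),

$$\|r_{\ell+K}\|\le(2N\kappa^N)^{2n+1}\,\|r_\ell\|\prod_{j=1}^{2n+1}(b_j+\delta).\tag{3.4}$$

On the cycles before cycle $j$, the largest defect of $(H_j,J_j)$ is at most that of $(H,J)$. Hence (3.3) gives $\|\Delta_j\bar z_i\|\le2\delta$ for $i<j$.

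Choose unit vectors $q_j$ with $q_j^{\sf T}\Delta_j\bar z_j=b_j$, and form the matrix

$$\Gamma_{ji}=q_j^{\sf T}\Delta_j\bar z_i,\qquad1\le i,j\le2n+1.$$

It has rank at most $2n$, so $\det\Gamma=0$. All its entries have modulus at most $2\kappa$, and those below the diagonal have modulus at most $2\delta$. Every term in the expansion of $\det\Gamma$, except the diagonal product, contains an entry below the diagonal. Therefore

$$\prod_jb_j\le(2n+1)!\,(2\kappa)^{2n}\,2\delta.$$

Finally, $\prod_j(b_j+\delta)\le\prod_jb_j+(2n+1)(2\kappa+1)^{2n}\delta$. Substitution in (3.4) completes the proof. ∎

Let $\omega(t)$ be the smallest number such that

$$\|\nabla f(x)-\nabla f(x^*)-H_*(x-x^*)\|\le\omega(t)\|x-x^*\|,$$

$$\|p(w)-x^*-J_*(w-w^*)\|\le\omega(t)\|w-w^*\|$$

whenever $\|x-x^*\|\le t$ and $\|w-w^*\|\le t$. Under Assumption 3.1, $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$.

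**Theorem 3.5.** *Let Assumption 3.1 hold. Then $x^*$ is the unique minimizer, and from every $x_0$, Algorithm 1 either stops at $x^*$ or converges to it. In the second case, there is a constant $C$ such that every sufficiently late round has exactly $K$ steps and satisfies*

$$\|r_{\ell+K}\|\le C\,\omega(C\|r_\ell\|)\,\|r_\ell\|,\tag{3.5}$$

*and $\|x_k-x^*\|\le C\|r_k\|$ for all large $k$. Consequently:*

*(i) The convergence is $R$-superlinear, that is, $\|x_k-x^*\|^{1/k}\to0$.*

*(ii) If $\omega(t)=O(t)$, then $\|r_{\ell+K}\|=O(\|r_\ell\|^2)$.*

*(iii) If $\omega$ vanishes near zero, the algorithm stops after finitely many steps. If $\omega\equiv0$, as for problem (2.1), it stops within $K+1$ steps.*

*Proof.* We first establish an error bound. Let

$$\Phi(w)=\nabla f(p(w))+w-p(w)$$

be the normal map [20]. Then $\Phi(w)\in\partial F(p(w))$, $\Phi(w_k)=r_k$ and $\Phi(w^*)=0$. Its derivative at $w^*$ is $B_*=I-J_*+H_*J_*$.

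If $B_*d=0$, then

$$d^{\sf T}J_*(I-J_*)d+(J_*d)^{\sf T}H_*(J_*d)=0.$$

Both terms are nonnegative, so $J_*d=0$ by Assumption 3.1(c). Then $d=B_*d=0$. Thus $B_*$ is invertible, and for some $c_0$,

$$\|p(w)-x^*\|\le\|w-w^*\|\le c_0\|\Phi(w)\|\tag{3.6}$$

for all $w$ near $w^*$. Every minimizer $x$ gives a zero $w=x-\nabla f(x)$ of $\Phi$ with $p(w)=x$. Hence $x^*$ is an isolated minimizer, and it is unique by convexity.

For any $t>0$, lower semicontinuity gives $c>0$ such that $F\ge F(x^*)+c$ on the sphere of radius $t$ about $x^*$. By convexity, every subgradient of $F$ at distance at least $t$ from $x^*$ has norm at least $c/t$. So $\Phi(w)\to0$ forces $p(w)\to x^*$. It then also forces

$$w=p(w)+\Phi(w)-\nabla f(p(w))\to w^*.$$

Therefore there is $\rho_0>0$ such that (3.6) holds whenever $\|\Phi(w)\|\le\rho_0$.

Next we prove global convergence. A step with $\alpha_k=1$ decreases $F$ by at least $\frac12\|s_k\|^2$. By Lemma 3.2, it also gives $\|r_{k+1}\|\le\|s_k\|\le\|r_k\|$. Since $F$ is bounded below, part 2 of every round is finite. Each round at least halves the residual, and $\|r_k\|\le\kappa^K\|r_\ell\|$ throughout the round. If the algorithm does not stop, then $r_k\to0$, and $x_k\to x^*$ by (3.6).

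Now consider a round with $\kappa^K\|r_\ell\|\le\rho_0$, and let $\ell\le k<\ell+K$. By (3.6) and Lemma 3.2, the points $w_k,w_{k+1}$ lie within $c_0\kappa\|r_k\|$ of $w^*$. The points $x_k,x_{k+1}$ lie within the same distance of $x^*$. Subtracting the expansions at consecutive points gives

$$\epsilon_k(H_*,J_*)\le\delta:=3c_0\kappa\,\omega(c_0\kappa^K\|r_\ell\|).$$

In late rounds $\delta\le1$, so Lemma 3.4 yields (3.5). Eventually $C_1\delta\le1/2$, and part 2 takes no further steps.

The residuals at the starts of rounds thus converge $Q$-superlinearly, and the rounds eventually have the fixed length $K$. Within a round, $\|x_k-x^*\|\le c_0\kappa^K\|r_\ell\|$. This proves (i). Statement (ii) and the first part of (iii) follow from (3.5). If $\omega\equiv0$, all defects of $(H_*,J_*)$ vanish, and Lemma 3.4 applies to the first round with $\delta=0$. ∎

Assumption 3.1 is generic for strongly convex objectives, whatever the geometry of the constraint.

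**Corollary 3.6.** *Let $f$ be twice differentiable with $\kappa^{-1}I\preceq\nabla^2f\preceq I$. Let $h$ be any proper closed convex function, for example the indicator of a nonempty closed convex set. For almost every $b\in\mathbb R^n$, Algorithm 1 with $m=n$, applied to $f(x)-b^{\sf T}x+h(x)$, terminates or converges $R$-superlinearly from every starting point.*

*Proof.* Only Assumption 3.1(b) needs checking. By Rademacher's theorem, $p$ is differentiable outside a null set $Z$. Let $\Phi$ be the normal map for $b=0$. It is Lipschitz, so $\Phi(Z)$ is null.

If $x_b$ is the perturbed minimizer, then $w_b=x_b-\nabla f(x_b)+b$ satisfies $p(w_b)=x_b$ and $\Phi(w_b)=b$. Hence $w_b\notin Z$ whenever $b\notin\Phi(Z)$. ∎

**Remark 3.7.** Assumption 3.1 can also be checked on a given problem. Suppose that $h$ is $C^2$-partly smooth at $x^*$ relative to a manifold $\mathcal N$, and that $-\nabla f(x^*)\in\operatorname{ri}\partial h(x^*)$. Then $p$ is $C^1$ near $w^*$ and takes its values there in $\mathcal N$ [8, 17]. So $T_*$ lies in the tangent space of $\mathcal N$ at $x^*$.

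If $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is positive definite on that space, then Assumption 3.1 holds for $m\ge\dim\mathcal N$ and all large $\kappa$. These are the nondegeneracy and restricted injectivity conditions under which [19] proves local linear convergence. They do not require $f$ to be strongly convex.

The condition $\omega(t)=O(t)$ holds if $\nabla^2f$ is locally Lipschitz and $p$ is $C^2$ near $w^*$. The latter is true for the positive semidefinite cone when $w^*$ is nonsingular. It is also true for the nuclear norm when no singular value of $w^*$ equals the threshold.

## 4. Conclusion and discussion

Proximal gradient steps on a sum of two quadratics share an inner product even when they share no eigenvector. Mirroring a schedule uses this symmetry to lower the rank of the error map, and so gives termination in every dimension. Under Assumption 3.1, the same mechanism makes gradient projection superlinearly convergent on curved sets. At the level of convergence rates, this answers the question on constrained problems raised in [15].

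The difficulty comes from having a single parameter per step. Suppose one may also move only a fraction $t$ of the way to the proximal point, as in [3]. On (2.1), the matrices $I-t(I-M(\kappa))$ commute, and by Lemma 2.1 there are $n$ fractions in $(0,1]$ whose matrices have zero product. Theorem 2.3 rules out such a short schedule for (1.1), whose iterates are all proximal points.

Two questions remain open. First, we have located the worst-case length of a shortest terminating schedule only between $n(n+1)/2$ and $2^n-1$. The bounds agree for $n\le2$, and Theorem 2.5 shows that exponential length could occur only for very badly conditioned or nearly irregular pairs. Second, Algorithm 1 needs curvature bounds, fits two matrices and uses long cycles. It would be valuable to learn the stepsizes $\beta_j$ from a few scalars per iteration, as [15] does without constraints.
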